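# Sample Complexity of Off-Policy Evaluation on Low-Dimensional Manifolds from Adaptively Collected Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study off-policy evaluation when the state-action space is an unknown $d$-dimensional manifold in $\mathbb R^D$ and the Bellman operator has Besov smoothness $\alpha$. With $K$ independent samples per step, Ji, Chen, Wang and Zhao proved that deep fitted Q-evaluation has error $\tilde O(\mathrm{poly}(D)\,H^2\kappa K^{-\alpha/(2\alpha+d)})$, where $H$ is the horizon and $\kappa$ measures distribution shift. We obtain $\tilde O(H^2\kappa K^{-\min\{1/2,\alpha/d\}})$, with no dependence on $D$. The samples may be chosen by an unknown rule that reacts to everything seen so far, provided it keeps exploring. Our estimator trains a radial basis network by one pass of gradient descent in reverse time order and needs no tuning. We prove that its dependence on $K$ and $H$ is optimal up to logarithms. We also prove that the time order is essential: on such data, no estimator that ignores it can improve the exponent $\alpha/(2\alpha+d)$.

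## 1 Introduction

Off-policy evaluation (OPE) asks for the value of a target policy, given transitions recorded under other policies. These records often come from decision makers who were themselves learning. A clinician changes treatments after seeing outcomes, and an agent fills its replay buffer while it trains. The behavior is then both unknown and history-dependent.

Fitted Q-evaluation (FQE) solves OPE by a backward sequence of regressions. Ji et al. (2022) showed that, on independent data, FQE with convolutional networks adapts to a low-dimensional state-action manifold. Their rate $K^{-\alpha/(2\alpha+d)}$ is the rate for recovering a whole Q-function, although the policy value is a single number. Wang et al. (2024) reached $K^{-1/2}$ with linear sieves. They require independent episodes, data densities bounded above and below, and either $\alpha>d$, or $\alpha>d/2$ together with smooth density ratios.

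**Main results.** We remove these requirements and determine the optimal exponent for adaptively collected data. Throughout,
$$\gamma=\min\{1/2,\ \alpha/d\},$$
which always exceeds $\alpha/(2\alpha+d)$.

**(I)** Suppose that the conditional law of each step-$h$ sample, given the past, dominates an unknown measure $\mu_h$. Let $\nu_h$ be the visitation distribution of the target policy, and put
$$\kappa_h=\Big\|\frac{d\nu_h}{d\mu_h}\Big\|_{L^2(\mu_h)},\qquad \kappa=\frac1H\sum_{h=1}^H\kappa_h. \tag{1}$$
Our estimator satisfies $\mathbb E|\hat v^\pi-v^\pi|=\tilde O(H^2\kappa K^{-\gamma})$, with a constant free of $D$ (Theorem 1). For independent data, (1) is exactly the coefficient of Ji et al.

**(II)** Every estimator has worst-case error at least of order $\min\{H,\ H^2(\kappa^2/K)^\gamma\}$ (Theorem 3).

**(III)** Every estimator that treats the samples as an unordered collection has worst-case error at least of order $K^{-\alpha/(2\alpha+d)}/\log K$ (Theorem 4). This includes least-squares FQE over any function class.

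| Work | Data | Regularity | Error for fixed $H$, up to logarithms |
|---|---|---|---|
| Ji et al. (2022) | Independent | Besov on a manifold, $\kappa<\infty$ | $\mathrm{poly}(D)\,K^{-\alpha/(2\alpha+d)}$ |
| Wang et al. (2024) | Independent episodes | Hölder in $\mathbb R^d$, $\alpha>d/2$, two-sided density bounds | $K^{-\min\{1/2,\alpha/(2d)\}}$; $K^{-1/2}$ with smooth ratios |
| This paper | Adaptive, unknown rule | Besov on a manifold, $\kappa<\infty$ | $K^{-\min\{1/2,\alpha/d\}}$ |

**Additional Related Work.** For one step and independent data, local polynomial matching is known to reach the parametric rate at smoothness $d/2$ under conditions on the densities (Holzmann and Meister, 2024; Viel, 2026). Li and Jiang (2026) give data-dependent multi-step bounds by moment matching on independent trajectories.

For adaptive data, Madhow et al. (2023) treat tabular OPE, and Lee and Ma (2024) treat one step with known propensities. Our data model is essentially that of Haußmann et al. (2026), who bound the regression error of fitted Q-iteration in it. Unrestricted adaptivity can cost a dimension factor even in linear models (see Lin et al., 2023).

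Several of our tools are borrowed. Deshpande et al. (2018) debias linear models with predictable weights and identify them with gradient descent in reverse order; Jain et al. (2021) use reverse replay for system identification. Averaged kernel gradient descent is studied by Dieuleveut and Bach (2016). Our energy argument is in the style of Blackwell (1956). The link between hyperplane tessellations and Laplace kernels is classical (see O'Reilly and Tran, 2022), and Lei et al. (2026) approximate Besov functions on manifolds by Gaussian kernels. Theorem 3 correlates the design with the regression function, following Robins et al. (2009). Theorem 4 builds on the bias of adaptively sampled means (Nie et al., 2018).

A difficulty specific to several steps is that $\nu_h$ is unknown, so weights cannot be balanced against it. We overcome this with one bias bound that holds for all covered targets simultaneously.

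**Notation.** We write $\nu(f)=\int f\,d\nu$ and $\mathrm{clip}_b(t)=\max\{-b,\min\{t,b\}\}$. An unlabelled $\|\cdot\|$ is a Euclidean, Hilbert or operator norm, and $\preceq$ is the positive semidefinite order. Constants $c,C$ may change from line to line.

## 2 Preliminaries

### 2.1 Time-inhomogeneous Markov Decision Process

Let $\mathcal X=\mathcal S\times\mathcal A$. At step $h\le H$, a pair $x\in\mathcal X$ produces a reward in $[0,1]$ with mean $r_h(x)$ and a next state with law $P_h(\cdot\mid x)$. The two may be dependent. The initial distribution $\xi$ and the target policy $\pi=\{\pi_h\}$ are known. Set $\pi_{H+1}=\pi_H$, write $f(s,\pi_h)=\int f(s,a)\,\pi_h(da\mid s)$, and define
$$\mathcal P_hf(x)=\int f(s',\pi_{h+1})\,P_h(ds'\mid x),\qquad \mathcal T_hf=r_h+\mathcal P_hf.$$
The Q-functions are $Q_{H+1}=0$ and $Q_h=\mathcal T_hQ_{h+1}$. If $\nu_h$ denotes the law of the $h$-th state-action pair under $\pi$, the policy value is $v^\pi=\nu_1(Q_1)$.

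### 2.2 Riemannian Manifold

**Definition 1.** A *projection atlas* of size $C_{\mathcal X}$ and scale $\beta\in(0,1]$ consists of relatively open sets $U_1,\dots,U_{C_{\mathcal X}}\subset\mathcal X$ of diameter at most one, and linear maps $\phi_i:\mathbb R^D\to\mathbb R^d$ with orthonormal rows, such that:

- (a) $\|\phi_i(x)-\phi_i(y)\|\ge\|x-y\|/2$ for $x,y\in U_i$;
- (b) every subset of $\mathcal X$ of diameter at most $\beta$ lies in some $U_i$.

A compact manifold with reach at least $\omega\in(0,1]$ has such an atlas, of the kind Ji et al. use. Take balls of radius $\omega/4$ around a maximal $\omega/16$-separated set, and project onto the tangent spaces at the centers. Then (b) holds with $\beta=\omega/8$.

For (a), the vector $y-x$ lies within $\|y-x\|^2/(2\omega)\le\|y-x\|/4$ of the tangent space at $x$ (Federer, 1959). The angle between that space and the tangent space at the center has sine at most $1/4$ (Boissonnat et al., 2019). Finally, comparing volumes gives $C_{\mathcal X}\le C_d\,\mathrm{area}(\mathcal X)\,\omega^{-d}$ (Niyogi et al., 2008).

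### 2.3 Besov Functions on a Manifold

Fix $0<p,q\le\infty$ and $d/p+1\le\alpha<\infty$.

**Definition 2.** For $f:\mathcal X\to\mathbb R$, let
$$\|f\|_B=\max_i\ \inf\big\{\|F\|_{B^\alpha_{p,q}(\mathbb R^d)}:\ F\text{ continuous},\ F\circ\phi_i=f\text{ on }U_i\big\}.$$

### 2.4 Radial Basis Network

Let $K\ge3$ and $J=\lceil\log_2K\rceil$. We use the positive definite kernel
$$G(x,y)=\frac1J\sum_{j=1}^Je^{-2^j\|x-y\|}.$$
Let $\mathcal H$ be its reproducing kernel Hilbert space (RKHS) on $\mathcal X$. The function $G_x=G(x,\cdot)$ has unit norm in $\mathcal H$. Our network class is
$$\mathcal F=\Big\{\mathrm{clip}_{3H}\Big(\sum_{k=1}^Kc_kG_{z_k}\Big):\ c_k\in\mathbb R,\ z_k\in\mathcal X\Big\}.$$

## 3 Reverse Fitted Q-Evaluation

As in Algorithm 1 of Ji et al., datasets $\mathcal D_H,\dots,\mathcal D_1$ are collected in this order. Each is a sequence $\mathcal D_h=(x_{h,k},r_{h,k},s'_{h,k})_{k=1}^K$, indexed by arrival time. Given the past and $x_{h,k}$, the reward and next state follow the MDP at step $h$. We call the unknown rule that chooses the $x_{h,k}$ the *sampler*.

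**Algorithm 1 (Reverse FQE).** Set $\eta=1/(400\log K)$ and $\hat Q_{H+1}=0$. For $h=H,\dots,1$:

1. Form the labels $y_k=r_{h,k}+\hat Q_{h+1}(s'_{h,k},\pi_{h+1})$.
2. Start from $f_{K+1}=0$. For $k=K,\dots,1$, set
$$f_k=f_{k+1}+\eta\,\big(y_k-f_{k+1}(x_{h,k})\big)\,G_{x_{h,k}}.$$
3. Set $\bar f_h=\frac1K\sum_{k=1}^Kf_k$ and $\hat Q_h=\mathrm{clip}_{3H}(\bar f_h)\in\mathcal F$.

Output $\hat v^\pi=\nu_1(\hat Q_1)$.

The algorithm uses $O(HK^2)$ evaluations of the kernel and its known averages. It is given neither the manifold nor $d,\alpha,p,q,\kappa$.

## 4 Main Results

**Assumption 1 (Low-dimensional state-action space).** $\mathcal X\subset\mathbb R^D$ is a compact smooth $d$-dimensional manifold with a projection atlas of size $C_{\mathcal X}$ and scale $\beta$.

**Assumption 2 (Bellman completeness).** For some $\lambda\ge1$, we have $\|\mathcal T_hf\|_B\le\lambda H$ for all $h$ and all $f\in\mathcal F$.

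This is the completeness assumption of Ji et al., with our network class in place of theirs and with $c_0=\lambda H$. If theirs holds for all sample sizes with one $c_0$, then ours holds with $\lambda\le C(1+c_0/H)$. Indeed, their networks are uniformly dense among continuous functions bounded by $H$, Besov bounds pass to uniform limits, and $\mathcal T_h$ is affine.

**Assumption 3 (Exploration floor).** There are nonrandom measures $\mu_h\gg\nu_h$ such that, almost surely, $\mathbb P(x_{h,k}\in\cdot\mid\text{past})\ge\mu_h$ for all $h,k$.

Independent sampling is the case where $\mu_h$ has mass one. Another example draws from a fixed law $q_h$ with probability $\varepsilon$ and otherwise follows an arbitrary learning algorithm; there $\mu_h=\varepsilon q_h$. The measures $\mu_h$ need not have densities on the manifold, and $d\nu_h/d\mu_h$ may be rough and unbounded.

**Theorem 1.** *Under Assumptions 1–3, for all $H\ge1$ and $K\ge3$, Algorithm 1 satisfies*
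$$\mathbb E|\hat v^\pi-v^\pi|\le C\lambda H^2\kappa\,K^{-\gamma}(\log K)^{(d+3)/2},$$
*where $C$ depends only on $d,\alpha,p,q,C_{\mathcal X},\beta$.*

The proof is in Appendix A. We compare the theorem with that of Ji et al. in three respects.

**(I) Distributional mismatch.** Ji et al. use $\sup_{f\in\mathcal Q}|\nu_h(f)|/\|f\|_{L^2(\mu_h)}$, for a class $\mathcal Q$ that contains the entire Besov space. That space is dense in $L^2(\mu_h+\nu_h)$. By the Riesz representation theorem, their supremum equals $\kappa_h$ when $\nu_h\ll\mu_h$ and is infinite otherwise. On independent data we therefore assume no more coverage than they do.

**(II) Ambient dimension.** Their constant grows polynomially in $D$, and their architecture depends on $d$ and $\alpha$. Both dependences disappear because of the following result, proved in Appendix B.

**Theorem 2.** *Under Assumption 1, for every $f$ with $\|f\|_B\le1$ there is $g\in\mathcal H$ with*
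$$\|f-g\|_\infty\le CJK^{-\gamma},\qquad \|g\|_{\mathcal H}^2\le CJ^{d+2}K^{1-2\gamma},$$
*where $C$ depends only on $d,\alpha,p,q,C_{\mathcal X},\beta$.*

**(III) Optimality and time order.** Fix a manifold as in Assumption 1 with $d\ge1$ and a single action. Let $\mathfrak M(\lambda,\kappa)$ be the set of pairs of an MDP and a sampler that satisfy Assumptions 2 and 3, with coefficient (1) at most $\kappa$. Below, $c>0$, $\lambda_0$ and $K_0$ depend only on the manifold, its atlas and $\alpha,p,q$.

**Theorem 3.** *For $\lambda\ge\lambda_0$, $\kappa\ge8$, $H\ge1$ and $K\ge3$,*
$$\inf_{\hat v}\ \sup_{\mathfrak M(\lambda,\kappa)}\mathbb E|\hat v-v^\pi|\ge c\min\big\{H,\ H^2(\kappa^2/K)^\gamma\big\}.$$

Error $H$ is trivially attainable. Thus Theorem 1 is optimal in $K$ and $H$ up to logarithms, and also in $\kappa$ when $\alpha\ge d/2$.

Call a possibly randomized estimator *order-blind* if permuting the transitions within each $\mathcal D_h$ does not change its output distribution. Examples are empirical risk minimization with symmetric tie-breaking, and any method run after a random shuffle.

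**Theorem 4.** *For $\lambda\ge\lambda_0$, $H=1$ and $K\ge K_0$,*
$$\inf_{\hat v\text{ order-blind}}\ \sup_{\mathfrak M(\lambda,8)}\mathbb E|\hat v-v^\pi|\ge c\,\frac{K^{-\alpha/(2\alpha+d)}}{\log K}.$$

Hence no sharper analysis or retuning of least-squares FQE can yield Theorem 1. Both lower bounds are proved in Appendix D.

***Sample Complexity Comparison.*** For error $\varepsilon$, Theorem 1 needs $\tilde O\big((H^2\kappa/\varepsilon)^{\max\{2,\,d/\alpha\}}\big)$ samples per step. The bound of Ji et al. needs $\tilde O\big((H^2\kappa/\varepsilon)^{2+d/\alpha}\big)$ independent samples, times a polynomial in $D$.

### 4.1 Proof Overview of Theorem 1

**Step 1: Obtain predictable weights.** Because the pass runs backward, the weight of the $k$-th label depends only on the first $k$ inputs. The noise is therefore a martingale under any sampler.

**Step 2: Bound the bias for all targets.** An operator-valued energy inequality bounds the bias in $L^2(\mu_h)$. Theorem 2 makes this bound $\tilde O(HK^{-\gamma})$.

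**Step 3: Propagate through clipping.** The noise is small only after integration, and clipping can turn it into bias. We charge each target trajectory once, at the first step where the accumulated noise is large. Two maximal inequalities then preserve the factor $H^2$.

## 5 Conclusion

With an exploration floor, the optimal exponent for OPE on a manifold from adaptive data is $\min\{1/2,\alpha/d\}$, and attaining it requires the time order.

Some limitations remain. Our estimator is a radial basis network, and we claim no faster rate for convolutional least squares. The logarithmic power grows with $d$. For $\alpha<d/2$, the bounds differ in their power of $\kappa$, and the lower bound uses an adaptive sampler. As in Ji et al., every step uses fresh data. A log of $n$ episodes can be cut into $H$ consecutive blocks, giving $K=\lfloor n/H\rfloor$; whether reusing samples avoids this loss is left open.

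## A Proof of Theorem 1

Define the seminorm
$$\mathcal E(f)=\inf_{g\in\mathcal H}\Big\{\|f-g\|_\infty+\frac{\|g\|_{\mathcal H}}{\sqrt{\eta K}}\Big\}.$$
By Assumption 2 and Theorem 2,
$$\mathcal E(\mathcal T_hf)\le H\epsilon\quad\text{for all }f\in\mathcal F,\qquad \epsilon:=C\lambda K^{-\gamma}(\log K)^{(d+3)/2}\ge K^{-1/2}. \tag{2}$$
We show that the error is at most an absolute constant times $H^2\kappa\epsilon$. Note that $\kappa_h\ge1$, because $\mu_h$ has mass at most one. The following lemma is proved in Appendix C.

**Lemma 1.** *We can write $\bar f_h=\mathcal T_h\hat Q_{h+1}+b_h+n_h$, where the functions $b_h,n_h$ are determined by $\mathcal D_h,\dots,\mathcal D_H$ and satisfy the following.*

1. $\mathbb E\|b_h\|_{L^2(\mu_h)}\le7H\epsilon$.
2. $\mathrm{clip}_{3H}(n_h)\in\mathcal F$ *and* $\|n_h\|_\infty\le H\sqrt K$. *For every* $x$,
$$\mathbb E[n_h(x)\mid\mathcal D_{h+1},\dots,\mathcal D_H]=0,\qquad\mathbb E\,n_h(x)^2\le H^2,\qquad\mathbb P(|n_h(x)|>H)\le2K^{-2}.$$
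3. *For every nonrandom $\mu_h$-square-integrable $a$ with values in a separable Hilbert space,*
$$\mathbb E\Big\|\int n_h\,a\,d\mu_h\Big\|^2\le\frac{CH^2}K\int\|a\|^2d\mu_h.$$

**Separating the linear noise.** Put $N_{H+1}=0$, $N_h=n_h+\mathcal P_hN_{h+1}$ and $R_h=\hat Q_h-Q_h-N_h$. Then
$$\hat v^\pi-v^\pi=\sum_h\nu_h(n_h)+\nu_1(R_1).$$
By part 3 with $a=d\nu_h/d\mu_h$, the sum has expected absolute value at most $CH^2\kappa/\sqrt K$.

If $|N_h(x)|\le2H$, clipping leaves $Q_h(x)+N_h(x)$ unchanged. Since clipping is 1-Lipschitz,
$$|R_h(x)|\le|\bar f_h-Q_h-N_h|(x)\le|b_h(x)|+\mathcal P_h|R_{h+1}|(x).$$
Otherwise $|R_h(x)|\le4H+|N_h(x)|\le3|N_h(x)|$.

Let $X_1,\dots,X_H$ be a trajectory of $\pi$ independent of the data. Let $\tau$ be the first $h$ with $|N_h(X_h)|>2H$. Iterating the two inequalities gives
$$\mathbb E\,\nu_1(|R_1|)\le\sum_h\mathbb E\,\nu_h(|b_h|)+3\,\mathbb E\big[|N_\tau(X_\tau)|;\ \tau\le H\big]. \tag{3}$$
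The sum is at most $7H^2\kappa\epsilon$, by Cauchy–Schwarz and part 1.

**The first large excursion.** Write $N_h(X_h)=n_h(X_h)+\Delta_h$, where $\Delta_h=\mathcal P_hN_{h+1}(X_h)$. At time $\tau$, the larger summand in absolute value exceeds $H$. Hence
$$|N_\tau(X_\tau)|\mathbf 1\{\tau\le H\}\le2\sum_h|n_h(X_h)|\mathbf 1\{|n_h(X_h)|>H\}+\frac2H\max_h\Delta_h^2. \tag{4}$$
By part 2, the first term has expectation at most $4H^2K^{-3/2}$.

Let $m_j=\mathcal P_jn_{j+1}$ and $S_h=\sum_{j=h}^{H-1}m_j(X_j)$. Then $\Delta_h=\mathbb E[S_h\mid\text{data},X_1,\dots,X_h]$. So $|\Delta_h|$ is dominated by the martingale $\mathbb E[\max_l|S_l|\mid\text{data},X_1,\dots,X_h]$. Given the trajectory, $S_H,S_{H-1},\dots,S_1$ is also a martingale, by part 2. Two applications of Doob's inequality give
$$\mathbb E\max_h\Delta_h^2\le4\,\mathbb E\max_hS_h^2\le16\sum_{j<H}\mathbb E\,\nu_j(m_j^2). \tag{5}$$

**One transition smooths the noise.** Let $u=\mathcal P_j\,\mathrm{clip}_{3H}(n_{j+1})$. Part 2 gives $\mathbb E\,\nu_j(|m_j|\,|m_j-u|)\le2H^2/K$. Since $u=\mathcal T_j\,\mathrm{clip}_{3H}(n_{j+1})-\mathcal T_j0$, (2) gives $\mathcal E(u)\le2H\epsilon$. Split $u=(u-g)+g$, apply the reproducing property to $g$, and optimize over $g$:
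$$|\nu_j(m_ju)|\le2H\epsilon\Big(\nu_j(|m_j|)+\sqrt{\eta K}\,\Big\|\int m_j(x)\,G_x\,\nu_j(dx)\Big\|_{\mathcal H}\Big).$$
We have $\mathbb E\,\nu_j(|m_j|)\le H$. The integral equals $\int n_{j+1}\,a\,d\mu_{j+1}$ for the nonrandom function
$$a(y)=\frac{d\nu_{j+1}}{d\mu_{j+1}}(y)\ \mathbb E[G_{X_j}\mid X_{j+1}=y],\qquad\int\|a\|^2d\mu_{j+1}\le\kappa_{j+1}^2.$$
Part 3 now yields $\mathbb E\,\nu_j(m_j^2)\le CH^2\kappa_{j+1}\epsilon$. Thus (5) is at most $CH^3\kappa\epsilon$. Substituting into (4) and (3) completes the proof. ∎

## B Proof of Theorem 2

We express $G$ as an average over random partitions and approximate $f$ by piecewise polynomials on them. For $K$ below any fixed constant, $g=0$ suffices, so assume that $K$ is large.

### B.1 Supporting Lemmas

Let $w$ be standard Gaussian in $\mathbb R^D$. On pairs $(w,b)\in\mathbb R^D\times\mathbb R$, let $\Lambda$ be the product of the law of $w$ and Lebesgue measure, divided by $\mathbb E|w_1|$. With $\iota_x(w,b)=\mathbf 1\{\langle w,x\rangle>b\}$,
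$$\Lambda(\iota_x\ne\iota_y)=\|x-y\|.$$
Let hyperplanes $(w,b)$ arrive as a Poisson process with intensity $\Lambda$ per unit time. Those present at time $u$ cut $\mathcal X$ into a finite partition $\Pi(u)$. These partitions are nested, and $x,y$ share a cell with probability $e^{-u\|x-y\|}$.

Suppose $z\in S\subset U_i$ and $\operatorname{diam}S\le\rho$. By Definition 1(a), $S$ can be covered by $(C\rho/\delta)^d$ subsets of diameter at most $\delta$, for each $\delta\le\rho$. Dudley's entropy bound and Gaussian concentration therefore give
$$\mathbb E\,\Gamma_S^n\le C_{d,n}\rho^n,\qquad\Gamma_S:=\sup_{x\in S}|\langle w,x-z\rangle|. \tag{6}$$
In particular, the hyperplanes that cut $S$ have measure at most $C\rho$. These constants do not involve $D$.

**Lemma 2.** *The expected number of cells of $\Pi(u)$ meeting such a set $S$ is at most $C(1+u\rho)^d$. For $u\ge1$, the probability that some cell has diameter above $s/u$ is at most $Cu^{2d}e^{-s}$.*

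*Proof.* Cover $S$ by $C(1+u\rho)^d$ subsets of diameter at most $1/u$. Each is cut by a Poisson number $N$ of hyperplanes with bounded mean. On average it therefore meets at most $\mathbb E2^N\le C$ cells.

Next cover $\mathcal X$ by $Cu^d$ such subsets, each within a chart. A cell of diameter above $s/u$ meets two of them whose base points satisfy $\|z-z'\|\ge(s-2)/u$. By (6), the hyperplanes that separate these two subsets completely have measure at least $\|z-z'\|-C/u$. The probability that none has arrived is at most $Ce^{-s}$. Take a union bound over pairs. ∎

We use the following criterion (Aronszajn, 1950). A function $g$ has norm at most $R$ in the RKHS of a kernel $G'$ if and only if, for all finite families $(a_l,x_l)$,
$$\Big|\sum_la_lg(x_l)\Big|^2\le R^2\sum_{l,l'}a_la_{l'}G'(x_l,x_{l'}). \tag{7}$$

**Lemma 3.** *Let $S,z,\rho$ be as above. Let $P$ be a polynomial of degree at most $\lfloor\alpha\rfloor$, with $|P|\le t$ on the cube of side $2\rho$ centered at $\phi_i(z)$. Then $P\circ\phi_i$ has norm at most $Ct$ in the RKHS of $e^{-\|x-y\|/\rho}$ on $S$.*

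*Proof.* Translate and rescale so that $z=0$ and $\rho=1$. Let $b_-(w)$ and $b_+(w)$ be the infimum and supremum of $\langle w,\cdot\rangle$ on $S$. Let $\Lambda_S$ be the restriction of $\Lambda$ to $b_-\le b\le b_+$. Its mass $m$ is at most $C$. On $S$,
$$m-\|x-y\|=\int\big[\iota_x\iota_y+(1-\iota_x)(1-\iota_y)\big]d\Lambda_S.$$
Expanding the exponential and using the Schur product theorem gives the kernel inequality
$$e^{-\|x-y\|}\succeq e^{-m}\Big(1+\int\iota_x\iota_y\,d\Lambda_S\Big).$$
By (7), the function $x\mapsto a_0+\int a\,\iota_x\,d\Lambda_S$ has squared norm at most $e^m(a_0^2+\int a^2d\Lambda_S)$.

Let $\theta$ be a unit vector and $\mathrm{He}_n$ the $n$-th Hermite polynomial, $n\ge1$. Gaussian integration by parts gives
$$n!\,\langle\theta,x\rangle^n=\mathbb E\big[\mathrm{He}_n(\langle\theta,w\rangle)\langle w,x\rangle^n\big]=\mathbb E\Big[\mathrm{He}_n(\langle\theta,w\rangle)\Big(b_-^n+\int_{b_-}^{b_+}nb^{n-1}\iota_x\,db\Big)\Big].$$
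This has the form just described. Since $|b_\pm|\le\Gamma_S$, (6) bounds its norm by $C_{d,n}$.

Finally, the rescaled $P$ has coefficients bounded by $Ct$. Each monomial in $d$ variables is a fixed linear combination of powers of unit linear forms, and these remain unit forms after composition with $\phi_i$. ∎

We also need a standard property of Besov spaces. Enlarge each cube of the grid $\rho\mathbb Z^d$ concentrically to side $5\rho$. For an enlarged cube $I$, let $P_I$ be a best uniform approximation to $F$ on $I$ of degree at most $\lfloor\alpha\rfloor$, with error $e_I$. For $\alpha>d/p$ and $\rho\le c_d$,
$$\|F\|_\infty\le C\|F\|_{B^\alpha_{p,q}},\qquad\|(e_I)_I\|_{\ell^p}\le C\rho^{\alpha-d/p}\|F\|_{B^\alpha_{p,q}}. \tag{8}$$
These are the embedding theorem and the discretized oscillation characterization (Triebel, 1992, Section 3.5.1). We may assume $\beta\le c_d$.

### B.2 Construction

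**Step 1: Choose the partitions.** For a large constant $C_1$, let $\rho_j=C_1J2^{-j}$ and $u_j=2^j-1/\rho_j$. The $u_j$ increase and lie in $[2^{j-1},2^j]$. Call the cells of $\Pi(u_j)$ level-$j$ cells. The random kernel
$$\tilde G(x,y)=\frac1J\sum_{j=1}^J\mathbf 1\{x,y\text{ share a level-}j\text{ cell}\}\,e^{-\|x-y\|/\rho_j}$$
has expectation $G$.

Let $\Omega$ be the event that all level-$j$ cells have diameter at most $\rho_j$, for all $j\le J$. By Lemma 2, $\mathbb P(\Omega^c)\le CJ4^{dJ}e^{-C_1J/2}\le1/2$. Let $j_0$ be the first level with $\rho_{j_0}\le\beta$. Then $\rho_{j_0}>\beta/2$, and $j_0\le J$ for large $K$.

**Step 2: Threshold the polynomial increments.** Work on $\Omega$. Assign to each level-$j_0$ cell a chart containing it, and let its descendants inherit that chart. Take extensions $F_i$ of norm at most 2 as in Definition 2.

For a level-$j$ cell $A$ in chart $i$, choose a grid cube of side $\rho_j$ meeting $\phi_i(A)$, and let $I(A)$ be its enlargement. Write $P_A$ and $e_A$ for the corresponding polynomial and error for $F_i$.

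If $A$ has parent $A'$, both $I(A)$ and $I(A')$ contain the cube of side $2\rho_j$ centered at any point of $\phi_i(A)$. On that cube, $|P_A-P_{A'}|\le e_A+e_{A'}$. Put $t=K^{-\gamma}$ and
$$\tilde g=\sum_{A\text{ of level }j_0}\mathbf 1_A\,P_A\circ\phi_i+\sum_{\substack{A\text{ of level in }(j_0,J]\\ e_A+e_{A'}>t}}\mathbf 1_A\,(P_A-P_{A'})\circ\phi_i.$$
Without thresholding, the sum would telescope to the level-$J$ polynomials. By (8) and $\alpha-d/p\ge1$,
$$\|f-\tilde g\|_\infty\le Jt+C\rho_J\le CJt.$$

**Step 3: Bound the norm.** Within a level, distinct cells contribute orthogonal functions. Lemma 3 therefore gives
$$\|\tilde g\|_{\tilde G}^2\le CJ\Big(\#\Pi(u_{j_0})+\sum_A\big[e_A^2\mathbf 1\{e_A>t/2\}+e_{A'}^2\mathbf 1\{e_{A'}>t/2\}\big]\Big).$$
By Lemma 2, $\mathbb E\,\#\Pi(u_{j_0})\le CJ^d$. A level-$j$ cube $I$ in chart $i$ is charged only by cells of level $j$ or $j+1$ inside $U_i\cap\phi_i^{-1}(I)$. This set has diameter at most $C\rho_j$, so the expected number of charges is also at most $CJ^d$.

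Each chart has at most $C\rho_j^{-d}$ relevant cubes at level $j$. For these cubes, (8) and Hölder's inequality give
$$\|(e_I)\|_{\ell^{1/\gamma}}\le C\rho_j^{\min\{\alpha-d/p,\ \alpha-d\gamma\}}\le C.$$
Since $1/\gamma\ge2$, it follows that $\sum_Ie_I^2\mathbf 1\{e_I>t/2\}\le Ct^{2-1/\gamma}=Ct^2K$. Summing over levels and charts, and using $t^2K\ge1$,
$$\mathbb E\big[\mathbf 1_\Omega\|\tilde g\|_{\tilde G}^2\big]\le CJ^{d+2}t^2K.$$

**Step 4: Average.** Let $g=\mathbb E[\tilde g\mid\Omega]$. Then $\|f-g\|_\infty\le CJt$. Apply (7) to $\tilde g$, take expectations, and use Cauchy–Schwarz and $\mathbb E\tilde G=G$. This verifies (7) for $g$ and $G$ with $R^2=4\,\mathbb E[\mathbf 1_\Omega\|\tilde g\|_{\tilde G}^2]$. ∎

## C Statistical Result for One Reverse Pass (Lemma 1)

Fix $h$ and drop it from the notation. Let $\mathbb E_{k-1}$ denote expectation given everything before sample $k$. Put $\varphi_k=G_{x_k}$ and $A_k=I-\eta\,\varphi_k\otimes\varphi_k$. Starting from $Z_0=0$, define operators $Y_k,Z_k$ on $\mathcal H$ and functions $W_k\in\mathcal H$ by
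$$Y_k=I+Z_{k-1},\qquad Z_k=A_kY_k,\qquad W_k=\eta Y_k^*\varphi_k.$$
The function $W_k$ depends only on $x_1,\dots,x_k$ and lies in the span of $\varphi_1,\dots,\varphi_k$.

Unrolling the recursions gives $f_l=\eta\sum_{k\ge l}y_kA_l\cdots A_{k-1}\varphi_k$ and $Y_k^*=\sum_{l\le k}A_l\cdots A_{k-1}$. Also, $Z_ku=Z_{k-1}u+u-\langle W_k,u\rangle\varphi_k$. Consequently,
$$\bar f=\frac1K\sum_ky_kW_k,\qquad\frac1K\sum_kg(x_k)W_k=g-\frac1KZ_K^*g\quad(g\in\mathcal H). \tag{9}$$

### C.1 Supporting Lemma

Define the quadratic form
$$V_k(u)=\|Z_ku\|^2+\frac1{2\eta}\sum_{l\le k}\langle W_l,u\rangle^2.$$
Let $U:L^2(\mu)\to\mathcal H$ be the map $Ua=\int a(x)\,G_x\,\mu(dx)$. Then $\langle g,Ua\rangle=\mu(ga)$ and $\operatorname{tr}U^*U\le1$.

**Lemma 4.** *We always have $V_k(u)\le k^2\|u\|^2$. With probability at least $1-1/K$,*
$$V_K(Ua)\le\frac{5K}\eta\|a\|_{L^2(\mu)}^2\qquad\text{for all }a\in L^2(\mu). \tag{10}$$

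*Proof.* We have $\|Z_ku\|^2=\|Y_ku\|^2-(2\eta-\eta^2)\langle\varphi_k,Y_ku\rangle^2$. Since $\eta\le1/2$,
$$V_k(u)-V_{k-1}(u)\le2\langle Y_ku,u\rangle-\|u\|^2-\eta\langle\varphi_k,Y_ku\rangle^2. \tag{11}$$
The right side is at most $2\|Z_{k-1}u\|\|u\|+\|u\|^2$. Hence $\sqrt{V_k(u)}\le\sqrt{V_{k-1}(u)}+\|u\|$, which proves the first claim.

Let $\mathcal L$ be the span of the top $K$ eigenvectors of $U^*U$, or the whole space if its dimension is smaller. For $a\perp\mathcal L$ we have $\|Ua\|^2\le\|a\|^2/K$, so $V_K(Ua)\le K\|a\|^2$.

On $\mathcal L$, let $\mathbf V_k$ and $\mathbf X_k$ be the matrices of the forms $V_k(Ua)$ and $\eta\langle\varphi_k,Y_kUa\rangle^2$. The operator $Y_k$ is known before $x_k$ is drawn. Assumption 3 therefore gives
$$2\langle Y_kUa,Ua\rangle\le\frac\eta2\|Y_kUa\|_{L^2(\mu)}^2+\frac2\eta\|a\|^2\le\frac12\langle a,\mathbb E_{k-1}\mathbf X_k\,a\rangle+\frac2\eta\|a\|^2.$$
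Summing (11),
$$\mathbf V_k\preceq\frac{2k}\eta I+\mathbf M_k,\qquad\mathbf M_k:=\sum_{l\le k}\Big(\frac12\mathbb E_{l-1}\mathbf X_l-\mathbf X_l\Big).$$

Let $\tau$ be the first $k$ with $\|\mathbf V_k\|>4K/\eta$. For $k\le\tau$, we have $\|\mathbf X_k\|\le\eta(\sqrt{4K/\eta}+1)^2\le9K$. Since $e^{-s}\le1-s/2$ on $[0,1]$,
$$\log\mathbb E_{k-1}e^{-\mathbf X_k/(9K)}\preceq-\frac{\mathbb E_{k-1}\mathbf X_k}{18K}.$$
For a fixed symmetric $\mathbf A$ and a random symmetric $\mathbf B$, Lieb's inequality states that $\mathbb E\operatorname{tr}e^{\mathbf A+\mathbf B}\le\operatorname{tr}\exp(\mathbf A+\log\mathbb Ee^{\mathbf B})$ (Tropp, 2011). It follows that $\operatorname{tr}\exp(\mathbf M_{k\wedge\tau}/(9K))$ is a supermartingale, with initial value at most $K$.

On $\{\tau\le K\}$, the top eigenvalue of $\mathbf M_\tau$ exceeds $2K/\eta$. Thus
$$\mathbb P(\tau\le K)\le Ke^{-2/(9\eta)}\le1/K.$$
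On the complement, split $a$ along $\mathcal L$ and $\mathcal L^\perp$. Since $\sqrt{V_K}$ is a seminorm, Cauchy–Schwarz gives $V_K(Ua)\le(4K/\eta+K)\|a\|^2$. ∎

### C.2 Proof of Lemma 1

Let $f=\mathcal T_h\hat Q_{h+1}$ and $\zeta_k=y_k-f(x_k)$. The function $\hat Q_{h+1}$ is fixed before $\mathcal D_h$ is collected. Hence $\zeta_k$ has mean zero given the past and $x_k$, and $|\zeta_k|\le7H$. By (9), the decomposition holds with
$$b=\frac1K\sum_kf(x_k)W_k-f,\qquad n=\frac1K\sum_k\zeta_kW_k.$$
Lemma 4 with $u=G_x$ gives, for every $x$,
$$\sum_kW_k(x)^2\le2\eta K^2. \tag{12}$$

*Part 1.* For $g\in\mathcal H$ and $e=f-g$, (9) gives
$$b=-\frac1KZ_K^*g+\frac1K\sum_ke(x_k)W_k-e.$$
On the event (10), integrating against unit vectors $a\in L^2(\mu)$ shows that
$$\|b\|_{L^2(\mu)}\le\sqrt{\frac5{\eta K}}\,\|g\|_{\mathcal H}+(\sqrt{10}+1)\|e\|_\infty.$$
So $\|b\|_{L^2(\mu)}\le5\mathcal E(f)$ there. Off that event, (12) gives $\|b\|_\infty\le2\sqrt K\|f\|_\infty\le2K\mathcal E(f)$, where we used $\|g\|_\infty\le\|g\|_{\mathcal H}$. This happens with probability at most $1/K$. Now apply (2).

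*Part 2.* The function $n$ lies in the span of the $\varphi_k$, so its clipped version is in $\mathcal F$. For fixed $x$, $n(x)$ is a sum of martingale differences. Their bounds $7H|W_k(x)|/K$ are known before the corresponding labels are drawn. By (12), the squares of these bounds sum to at most $98\eta H^2\le H^2$. This gives the claims on the mean, second moment and supremum. Azuma's inequality gives $\mathbb P(|n(x)|>H)\le2e^{-1/(196\eta)}\le2K^{-2}$.

*Part 3.* For scalar $a$, the two claims of Lemma 4 give $\mathbb E\sum_k\langle W_k,Ua\rangle^2\le11K\|a\|^2$. By orthogonality of martingale differences, $\mathbb E\,\mu(na)^2\le539H^2\|a\|^2/K$. For Hilbert-valued $a$, sum over an orthonormal basis. ∎

## D Proofs of the Lower Bounds

For each $M$, there are points $z_0,\dots,z_M$ and smooth functions $\psi_j:\mathcal X\to[0,1]$ with disjoint supports and $\psi_j(z_j)=1$, such that
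$$\|\psi_0\|_B\le C,\qquad\Big\|\sum_{j\ge1}a_j\psi_j\Big\|_B\le CM^{\alpha/d}\max_j|a_j|. \tag{13}$$
To obtain them, fix $\psi_0$ and place a grid of bumps of width $cM^{-1/d}$ in a coordinate patch away from its support. Let $\upsilon$ be uniform on $z_1,\dots,z_M$, and always take $\xi=\upsilon$.

We use the method of two fuzzy hypotheses. Suppose that two priors on instances give the estimator's input laws within total variation distance $1/4$. Suppose also that, with probability at least $7/8$ under each prior, the instance lies in $\mathfrak M$ and has $v^\pi\ge v_0+\delta$ under the first prior and $v^\pi\le v_0-\delta$ under the second. Considering the test $\hat v>v_0$ shows that the worst-case risk is at least $\delta/4$.

### D.1 Proof of Theorem 3

**The case $\alpha\ge d/2$.** Take $M=1$. From $x$, move to $z_1$ with probability $\theta\psi_1(x)$ at step 1 and $\psi_1(x)$ at later steps. Otherwise move to $z_0$. The reward is the indicator of moving to $z_1$. Then $v^\pi=H\theta$, and (13) gives Assumption 2.

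Sample independently. At step 1, choose $z_1$ with probability $m=4/(H\kappa)^2$ and $z_0$ otherwise. At later steps, choose each with probability $1/2$. The coefficient (1) is at most $\kappa/2+\sqrt2\le\kappa$.

For $\theta=1/2\pm\delta$ with $\delta\le1/4$, the Kullback–Leibler divergence between the data laws is at most $CKm\delta^2$. Take $\delta=c\min\{1,H\kappa/\sqrt K\}$ and apply Pinsker's inequality.

**The case $\alpha<d/2$.** For a large constant $C_2$, put
$$M=\big\lceil C_2\max\{K/\kappa^2,\ H^{d/\alpha}\}\big\rceil,\qquad\varepsilon=\tfrac14M^{-\alpha/d}\le\frac1{4H}.$$
Given signs $\sigma_{h,j}$, a step from $x$ *fails* with probability
$$\psi_0(x)+\varepsilon\sum_{j\ge1}(1+\sigma_{h,j}/2)\,\psi_j(x).$$
Failure gives reward 0 and next state $z_0$. Success gives reward 1 and a next state drawn from $\upsilon$. By (13), Assumption 2 holds. With $\bar\sigma_h=M^{-1}\sum_j\sigma_{h,j}$,
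$$v^\pi=\sum_{h=1}^H\prod_{l\le h}\big(1-\varepsilon(1+\bar\sigma_l/2)\big).$$

Under the two priors, the signs are independent with mean $m_0=\pm1/4$. The prior means of $v^\pi$ differ by at least $H^2\varepsilon/16$. One sign changes $v^\pi$ by at most $H\varepsilon/M$, so the Efron–Stein inequality bounds each variance by $H^3\varepsilon^2/M$. For large $C_2$, the values are separated with $\delta=H^2\varepsilon/64$.

It remains to build samplers that hide $m_0$. Treat the steps independently. At a point with sign $\sigma$, the outcome $o$ has probability $\bar p(o)(1+\sigma m_o)$, where
$$\bar p(\text{failure})=\varepsilon=1-\bar p(\text{success}),\qquad m_{\text{failure}}=\frac12,\qquad m_{\text{success}}=-\frac\varepsilon{2(1-\varepsilon)}.$$

Run independent clocks in an auxiliary continuous time $t$. Each $z_j$, $j\ge1$, keeps a number $m(t)$. It starts at $m_0$, obeys $m'=m$ between samples at $z_j$, and is reset to $m_o$ after outcome $o$ there. The point is sampled at rate $1/(1+\sigma m(t))$ until time $1/3$, and at rate one afterwards. The point $z_0$ is sampled at rate $\kappa^2M/4$. Let $\mathcal D_h$ consist of the first $K$ samples.

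Up to time $1/3$ we have $|m(t)|\le e^{1/3}/2<3/4$, so the rates at $z_1,\dots,z_M$ lie in $[1/2,4]$. Assumption 3 therefore holds with $\mu_h=\upsilon/\kappa^2+\delta_{z_0}/2$. Since $\nu_h$ is a mixture of $\upsilon$ and $\delta_{z_0}$, we get $\kappa_h\le\kappa$.

Consider one point, and take as reference an independent fair sign and a unit-rate Poisson process with marks drawn from $\bar p$. We claim that the joint density of the sign and the history up to $t\le1/3$ is $L(t)=1+\sigma m(t)$:

- This holds at time zero.
- Between samples, the density solves $L'=(1-\text{rate})L$, as does $1+\sigma m$.
- At a sample, the density is multiplied by $\text{rate}\cdot(1+\sigma m_o)$, which gives $1+\sigma m_o$.

Averaging over $\sigma$ gives one. So the history up to time $1/3$ has the same law under both priors.

The clock at $z_0$ alone supplies $K$ samples by that time, except with probability $e^{-cM}$. The two data laws are thus within $He^{-cM}\le1/4$. The risk is at least $cH^2\varepsilon$, which is the claimed order. ∎

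### D.2 Proof of Theorem 4

For a large constant $C_3$, put
$$M=\big\lceil(K/\log K)^{d/(2\alpha+d)}\big\rceil,\qquad a=\frac K{12M},\qquad b=C_3\sqrt{a\log K}.$$
Both $M$ and $a$ grow polynomially in $K$. Rewards are Bernoulli with mean $\frac12+\sum_{j\ge1}(\theta_j-\frac12)\psi_j$, and the next state is always $z_0$. Thus $v^\pi=M^{-1}\sum_j\theta_j$.

**Step 1: Find a perturbation invisible to counts.** Define a reference law $\mathbb P_0$ for one point. Draw independently $\theta\sim\mathrm{Beta}(a/2,a/2)$, a fair sign $\sigma$, and $N_1\sim\mathrm{Poisson}(a)$. Then draw $N_2\sim\mathrm{Poisson}((2-\sigma)a)$, followed by $N=N_1+N_2$ independent Bernoulli$(\theta)$ rewards. Let $S_1$ be the sum of the first $N_1$ rewards and $S$ the sum of all of them. With $0/0=0$, put
$$u=\sigma\Big[\frac{N_1}N\,a\big(\theta-\tfrac12\big)-(S_1-N_1\theta)\Big].$$

Given $(\sigma,N_1,N_2,S)$, the mean of $\theta$ is $(S+a/2)/(N+a)$ and the mean of $S_1$ is $N_1S/N$. Both terms in the bracket then have conditional mean $aN_1(S-N/2)/(N(N+a))$. Hence
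$$\mathbb E_0[u\mid N,S]=0. \tag{14}$$
On the other hand, $S_1-N_1\theta$ is centered given $(\theta,\sigma,N_1)$. Therefore, as $K\to\infty$,
$$\mathbb E_0\big[u\,(\theta-\tfrac12)\big]=\frac a{4(a+1)}\,\mathbb E_0\frac{\sigma N_1}N\longrightarrow\frac14\cdot\frac12\Big(\frac12-\frac14\Big)=\frac1{32}. \tag{15}$$

Obtain $\tilde u$ from $u$ by applying $\mathrm{clip}_b$ to each of $a(\theta-\frac12)$ and $S_1-N_1\theta$. The first of these is sub-Gaussian with variance proxy at most $a/4$ (Marchal and Arbel, 2017). Given $\theta$, the second is a centered compound Poisson variable with jumps bounded by one and variance at most $a/4$, so Bernstein's inequality applies. For large $C_3$, it follows that
$$\mathbb E_0|u-\tilde u|\le K^{-2},\qquad\mathbb P_0\big(|\theta-\tfrac12|>b/a\big)\le K^{-2}. \tag{16}$$

Define $d\mathbb P_\pm=(1\pm\tilde u/(4b))\,d\mathbb P_0$. These densities lie in $[1/2,3/2]$. They integrate to one, by the symmetry of $\theta$ and the independence of $\sigma$ from $(\theta,N_1,S_1)$.

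Under $\mathbb P_0$, the conditional mean of either density, given $\theta$, $N_1$ and the first $N_1$ rewards, does not depend on those rewards. The density itself does not involve the later rewards. So $\mathbb P_\pm$ can be generated in the following order:

1. Draw $\theta$, and then $N_1$ given $\theta$.
2. Draw $N_1$ independent Bernoulli$(\theta)$ rewards.
3. Draw $N_2$ given everything so far.
4. Draw $N_2$ more independent Bernoulli$(\theta)$ rewards.

**Step 2: Build the samplers.** Draw the $\theta_j$ independently from the marginal of $\mathbb P_\pm$. Divide the $K$ slots into two consecutive stages of lengths $\lfloor K/2\rfloor$ and $\lceil K/2\rceil$. At the start of each stage, draw the count for every $z_j$, $j\ge1$, as above, conditioned on the total fitting into the stage. Fill the remaining slots with $z_0$, and visit these locations in uniformly random order.

Before conditioning, each count has density at most 3 relative to its reference law, which is stochastically dominated by $\mathrm{Poisson}(3a)$. As $3aM=K/4$, the conditioning changes the joint law by at most $2\cdot3^Me^{-cK}=o(1)$.

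We now check the floor. Let $p_j$ be the law of the count at $z_j$ in the current stage. It is proportional to a Poisson mixture with rates in $[a,3a]$, multiplied by a function with values in $[1/2,3/2]$. Hence
$$\ell_j(n):=\frac{(n+1)\,p_j(n+1)}{p_j(n)}\in[a/3,\ 9a].$$
Condition on all other locations in the stage, with $n_j$ of them at $z_j$. Counting orderings shows that the remaining slot is $z_j$, $j\ge1$, with probability
$$\frac{\ell_j(n_j)}{n_0+1+\sum_{i\ge1}\ell_i(n_i)}\ge\frac{a/3}{K+9aM}\ge\frac1{64M}.$$
For a fixed instance, rewards within a stage carry no further information about the later locations of that stage. So Assumption 3 holds with $\mu_1=\upsilon/64$, and $\kappa=8$.

**Step 3: Compare the priors.** An order-blind estimator sees only the pairs $(N,S)$ at $z_1,\dots,z_M$, together with fair coin flips at $z_0$. By (14) and (16), the laws of this input under the two priors differ by at most $CMK^{-2}+o(1)=o(1)$.

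By (16), with probability $1-o(1)$ we have $|\theta_j-\frac12|\le b/a\le CM^{-\alpha/d}$ for all $j$. On this event, (13) gives Assumption 2.

By (15) and (16), the prior means of $v^\pi$ are $\frac12\pm(1+o(1))/(128b)$. The variances are at most $C/(aM)=o(b^{-2})$. The worst-case risk is therefore at least
$$\frac cb\ \ge\ c'\,\frac{K^{-\alpha/(2\alpha+d)}}{\log K}.\qquad∎$$
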